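# A short proof of global parameter identification in a two-node sigmoidal network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kojić and Annaswamy's theorem states that the gradient algorithm identifies both weights of a two-node sigmoidal network, from any distinct positive initial estimates, when the input switches between two values. We give a short, self-contained proof based on one weighted distance, which decreases under both inputs once the two output errors have opposite signs. The proof needs only that each input value is applied for an infinite total time. We show that this condition, implicit in the original, is also necessary.

## 1 Introduction

The weights of a sigmoidal network enter its output nonlinearly, and the squared output error is not convex in them. Global convergence of gradient training is therefore a real question even for two nodes. Kojić and Annaswamy [1] treated this case for an input that switches between two values. They locate an invariant region between the two zero-error curves, and then compare the arcs that a trajectory traces between successive switches. The argument rests on six lemmas, whose proofs are omitted in [1]. We know of no other proof of the theorem, though we have not seen the full text of the related thesis [2]. Other convergence results use a different estimator [3] or require convex costs [4].

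We keep two ideas from [1]: the invariant region, and the comparison of the two gradient directions. The simplification comes from measuring length with the reciprocal of the geometric mean of the two activation slopes. One input then moves the larger estimate faster, and the other moves the smaller estimate faster. A single differentiation now replaces the comparison of arcs, and no result of [1] is assumed.

The general tools are familiar. Weighted $\ell^1$ Lyapunov functions are used for monotone systems [5], eventually constant sign patterns for planar competitive systems [6], and single-crossing arguments like that of Lemma 2.1 in total positivity [7]. Our condition on the switching signal appears in the convex setting as Assumption 2.3 of [4].

## 2 Main result

Consider the network

$$y=g(\theta_1,u)+g(\theta_2,u),\qquad g(\theta,u)=\frac{1-e^{-u\theta}}{1+e^{-u\theta}}=\tanh\frac{u\theta}{2},\tag{1}$$

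under the assumptions

(A1) $u(t)>0$ for all $t$;

(A2) $\theta_1,\theta_2>0$.

The two weights may be equal. Write $\hat\theta=(p,q)$ for their estimate, and put

$$A=(\theta_1,\theta_2),\quad L=\{A,(\theta_2,\theta_1)\},\quad \pi=\{p>0,\ q>0\},\quad E=\{p=q\}.$$

The gradient estimator is

$$\dot p=-\tilde y\,\frac{\partial g}{\partial\theta}(p,u),\qquad \dot q=-\tilde y\,\frac{\partial g}{\partial\theta}(q,u),\qquad \tilde y=g(p,u)+g(q,u)-y.\tag{2}$$

**Definition 2.1** Let $u_1\ne u_2$. A *switching input* is a measurable function $u:[0,\infty)\to\{u_1,u_2\}$ that takes each of the two values on a set of infinite measure.

The input in [1] is also two-valued; see the discussion after equation (16) there. The printed definition in [1] asks that both values recur, but does not say for how long. Read literally, it admits inputs for which the theorem fails. Proposition 2.1 below shows that Definition 2.1 excludes exactly those two-valued inputs, so nothing is lost. No minimum dwell time is assumed.

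Relabel so that $u_1<u_2$ and $\theta_1\le\theta_2$. Set $g_i(s)=g(s,u_i)$ and

$$e_i(p,q)=g_i(p)+g_i(q)-g_i(\theta_1)-g_i(\theta_2).$$

When $u=u_i$ we have $\tilde y=e_i$, and (2) reads

$$\dot{\hat\theta}=-e_i\nabla e_i=-e_i\,\big(g_i'(p),\,g_i'(q)\big).\tag{3}$$

We use two properties of the activation.

(P1) Each $g_i$ is odd, $g_i'>0$, and $g_i,g_i',g_i''$ are bounded.

(P2) The function $r=\sqrt{g_1'/g_2'}$ is even and strictly increasing in $|s|$.

The first is clear. The second holds because $2(\log r)'=u_2g_2-u_1g_1>0$ for $s>0$.

By (P1), both vector fields in (3) are bounded and globally Lipschitz. Solutions therefore exist for all $t\ge0$, are absolutely continuous, and are unique in both time directions. Identities involving time derivatives are meant almost everywhere.

Exchanging $p$ and $q$ preserves (3), so off $E$ it suffices to treat $0<p(0)<q(0)$. Such a trajectory can leave $\pi$: if $\theta_1,\theta_2$ are small and $q$ is large, then $\dot p<0$ near $(0,q)$. We therefore work with the sets

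$$H=\{|p|<q\},\qquad S_D=\{\hat\theta\in\overline H:\ e_1e_2\le0\}.$$

Since $g_i$ is odd,

$$e_1<0\ \text{ and }\ e_2<0\qquad\text{on the line } p+q=0.\tag{4}$$

The first lemma says that in $S_D$ the intervals $[p,q]$ and $[\theta_1,\theta_2]$ are nested, and that the signs of the errors tell which is the larger.

**Lemma 2.1** *Every $(p,q)\in S_D\setminus\{A\}$ satisfies either*

$$p<\theta_1\le\theta_2<q\quad(\text{put }\sigma=1)\qquad\text{or}\qquad\theta_1<p\le q<\theta_2\quad(\text{put }\sigma=-1).$$

*Moreover $\sigma e_1\ge0\ge\sigma e_2$, and $e_1,e_2$ are not both zero.*

**Proof:** Each $e_i$ vanishes at $A$ and increases strictly in each variable. So $(p-\theta_1)(q-\theta_2)\ge0$ would force $e_1e_2>0$. This gives the two alternatives.

In either one, call the four numbers $a<b\le c<d$. Then $b>0$, $a\ge-d$, and

$$\sigma e_i=\int_c^d g_i'-\int_a^b g_i'.$$

If $a<-c$, cancel the equal integrals over $[c,-a]$ and $[a,-c]$. In all cases we are left with $\sigma e_i=\int_Jg_i'-\int_Ig_i'$, where $J\subset[c,\infty)$ and $I\subset[-c,c]$ are intervals independent of $i$, and $I$ has positive length.

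Let $\lambda=r(c)^2>0$. By (P2), $g_1'-\lambda g_2'$ is nonnegative on $J$ and negative in the interior of $I$. Hence $\sigma e_1>\lambda\sigma e_2$. Together with $e_1e_2\le0$, this proves the remaining claims. ∎

**Lemma 2.2** *A trajectory that starts in $H$ stays in $H$. If it enters $S_D$, it stays in $S_D$.*

**Proof:** On $E$ the two equations in (3) coincide. By uniqueness, a trajectory that meets $E$ lies in $E$ at all times. Nor can $p+q$ have a first zero, since by (4) it would be increasing just before that time. Thus the trajectory stays in $H$.

When $u=u_i$,

$$\frac{d}{dt}(e_1e_2)=-\|\nabla e_i\|^2e_1e_2-e_i^2\,\nabla e_1\cdot\nabla e_2\le-\kappa(t)\,e_1e_2,$$

where $\kappa(t)=\|\nabla e_i(\hat\theta(t))\|^2$ is bounded. So $e_1e_2\exp\int_0^t\kappa$ is nonincreasing, and the inequality $e_1e_2\le0$ persists. ∎

We can now prove Theorem 2.1 of [1].

**Theorem 2.1** *Assume (A1) and (A2), and let $u$ be a switching input. Then for the estimator (2):*

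*(i) a trajectory that starts in $E$ remains in $E$;*

*(ii) a trajectory that starts in $\pi\setminus E$ converges to a point of $L$.*

**Proof:** Part (i) was shown in the proof of Lemma 2.2. For (ii), take $\hat\theta(0)\in H$. We show that $\hat\theta(t)\to A$ by way of the condition

$$\int_0^\infty|\tilde y|\,dt<\infty.\tag{5}$$

Step 1: If the trajectory never enters $S_D$, then (5) holds.

Step 2: If it enters $S_D$, then either it converges to $A$ or (5) holds.

Step 3: Condition (5) implies convergence to $A$.

*Proof of Step 1:* Here $e_1e_2>0$ at all times, so $e_1$ and $e_2$ keep one common sign. If it is positive, then $p$ and $q$ decrease, and $p>-q\ge-q(0)$. If it is negative, then $p$ increases, and $p<\theta_2$ because $q>p\ge\theta_2$ would give $e_i>0$.

In both cases $p$ is monotone and bounded. Hence $|\dot p|$ is integrable and both $g_i'(p)$ are bounded away from zero. Since $|\dot p|=|\tilde y|\,g_i'(p)$ when $u=u_i$, (5) follows.

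*Proof of Step 2:* By Lemma 2.2, $\hat\theta(t)\in S_D\cap H$ for all $t\ge t_0$, for some $t_0$. Since $A$ is an equilibrium, we may assume that the trajectory never reaches it. The sign $\sigma$ of Lemma 2.1 is then constant, by continuity.

Introduce the weight

$$w=(g_1'g_2')^{-1/2},\qquad\text{so that}\qquad wg_1'=r,\quad wg_2'=1/r,\quad w_0:=\inf w>0.$$

Let $D(p,q)=\int_p^q w$. Because the intervals are nested,

$$V:=\sigma\big(D(\hat\theta)-D(A)\big)=\Big|\int_{\theta_1}^p w\Big|+\Big|\int_{\theta_2}^q w\Big|\ \ge\ w_0\|\hat\theta-A\|.\tag{6}$$

From (3) and $\sigma e_1\ge0\ge\sigma e_2$ we obtain

$$\dot V=\sigma\big(w(q)\dot q-w(p)\dot p\big)=
\begin{cases}
-|\tilde y|\,\big[\,r(q)-r(p)\,\big], & u=u_1,\\[3pt]
-|\tilde y|\,\big[\,1/r(p)-1/r(q)\,\big], & u=u_2.
\end{cases}\tag{7}$$

By (P2), both brackets are positive on $H$. So $V$ decreases to a limit $V_\infty\ge0$. If $V_\infty=0$, then $\hat\theta\to A$ by (6).

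Suppose $V_\infty>0$, and let $K$ be the closure of $\{\hat\theta(t):t\ge t_0\}$. By (6), $K$ is a compact subset of $S_D$. It misses the line $p+q=0$ by (4). It also misses $E$, where $D=0$: along the trajectory, $D\ge V_\infty$ if $\sigma=1$, while $D$ is positive and nondecreasing if $\sigma=-1$.

Thus $K\subset H$, and both brackets in (7) are at least some $\epsilon>0$ on $K$. Integrating (7) gives $\epsilon\int_{t_0}^\infty|\tilde y|\,dt\le V(t_0)$, which proves (5).

*Proof of Step 3:* By (3) and (P1), the speed $\|\dot{\hat\theta}\|$ is at most a constant times $|\tilde y|$. So the trajectory has finite length and converges to some $P\in\overline H$.

If $e_i(P)\ne0$, then $|\tilde y|\ge|e_i(P)|/2$ at all sufficiently late times with $u=u_i$. These times have infinite measure, which contradicts (5). Hence $e_1(P)=e_2(P)=0$, and $P=A$ by Lemma 2.1. ∎

The next statement is not needed for the theorem. It shows that the hypothesis on the input cannot be weakened.

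**Proposition 2.1** *Assume (A1) and (A2). Let $u:[0,\infty)\to\{u_1,u_2\}$ be measurable, and suppose that $\{u=u_j\}$ has finite measure $T$ for some $j$. Then some trajectory starting in $\pi\setminus E$ does not converge to $L$.*

**Proof:** Start on the curve $e_1=0$ with $p$ slightly below $\theta_1$. This point lies in $\pi\cap H\cap S_D$ and differs from $A$. By Lemma 2.2 and uniqueness, the trajectory stays in $S_D\setminus\{A\}$. If it converges to $L$, it is bounded and tends to $A$.

Let $i$ be the other index, and define $V$ as in (6) but with $w=1/g_i'$. When $u=u_i$, we have $\dot V=0$. When $u=u_j$, boundedness and (6) give $|\dot V|\le C|e_j|\le C'V$ for some constants $C,C'$, because $e_j$ is Lipschitz and vanishes at $A$. Therefore $V(t)\ge V(0)e^{-C'T}>0$ for all $t$, which contradicts $\hat\theta\to A$. ∎

For example, let $u=u_2$ on the intervals $[n,n+2^{-n})$, $n\ge1$, and $u=u_1$ elsewhere. This input meets the printed definition in [1], yet global identification fails for it.

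As [1] points out, the symmetry of the problem rules out a global quadratic Lyapunov function. The proof above does not need a global one. While the errors agree in sign, the estimates move monotonically, and once they disagree, the distance (6) decreases under both inputs. The convexity of the zero-error curves and the individual switching times play no part. Since only (P1) and (P2) were used, the same proof covers the activations $\arctan(u\theta)$ and $\operatorname{erf}(u\theta)$.
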